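\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{O}}
\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Training of Sparse Additive Models with Unknown Link Function via Balanced Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized sparse additive model with unknown link function (GSAMUL) fits its component functions on a training set and its link network on a validation set. Its convergence theorems state that both squared gradient norms fall below $\epsilon$ in $O(\epsilon^{-2})$ steps. However, we show that these statements can fail, and that a random split of $N$ observations may admit no point with residual below order $1/N$. We therefore choose the split and the mini-batches by discrepancy minimization. For real-analytic losses and activations, bounded network weights and any bounded dataset, our algorithm meets both stationarity conditions at one point in $\tO(\epsilon^{-1/2})$ steps, down to $\epsilon=\tO(N^{-2})$. Its work on the data, preprocessing included, is $\tO(\min\{N,1/\epsilon\})$, which is optimal up to logarithms in fixed dimension. A second bound, $\tO(1/\epsilon)$, is linear in the dimension for entire losses and activations with normalized features. The $\ell_{2,1}$ penalty and the unit-norm constraint are treated exactly.
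\end{abstract}

\section{Introduction}

Additive models with an unknown link keep the interpretability of univariate components without fixing how the response depends on their sum. Horowitz and Mammen \cite{HM} obtained optimal estimation rates for them, and Zhang and Lian \cite{ZL} added variable selection. Yuan et al.\ \cite{Yuan} introduced GSAMUL, in which the link is a multilayer perceptron (MLP). Following \cite{Shu}, they update the spline coefficients on training data and the MLP on validation data. Their Theorems 1 and 2 assert that the two squared partial gradients are $O(T^{-1/2})$ after $T$ steps. The proofs treat the step-weighted sum of validation gradient norms as bounded uniformly in $T$. This need not hold, because the two updates decrease different functions.

Faster methods are known when there is a single objective. Throughout, $\epsilon$ bounds a \emph{squared} gradient norm. Peng et al.\ \cite{PZX} analyzed alternating gradient descent for additive index models, and their bound amounts to $O(N/\epsilon)$ sample gradients. SPIDER \cite{SPIDER} and PAGE \cite{PAGE} need $O(\min\{\epsilon^{-3/2},N+\sqrt N/\epsilon\})$. Both terms have matching dimension-free lower bounds for black-box methods \cite{Arjevani,PTJ}. Balanced orderings of the data accelerate SGD \cite{GraB,LRT}, but their guarantees do not pass $\epsilon^{-3/2}$. Jadbabaie et al.\ \cite{JMS} used smoothness in the data to make each gradient step cheaper, without reducing the number of steps. For analytic objectives, descent sequences have finite length \cite{PALM}, with a bound that depends on the objective and hence on the dataset.

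None of these results covers two objectives. We make the two objectives nearly equal by choosing the split, so that the scheme becomes a near-potential game in the spirit of \cite{COP}. Our tools have the following sources. Splitting data by matching distributions was proposed in \cite{SPlit}. The halving rule and its sub-Gaussian analysis come from the self-balancing walk \cite{ALS} and kernel thinning \cite{KT}, applied blockwise as in \cite{Compress}. The gradient estimator builds on nested reference points \cite{SNVRG} and delayed multilevel corrections \cite{Ishikawa}. The bound on near-critical values follows ideas of Yomdin \cite{Yomdin} and of D'Acunto and Kurdyka \cite{DK}.

This paper makes three contributions.
\begin{itemize}
\item Algorithm: One recursive halving procedure gives both the split and all mini-batches. As in \cite{Yuan}, the additive part uses only training gradients and the link uses only validation gradients.
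\item Convergence: Under the regularity assumptions of \cite{Yuan} alone, joint stationarity costs $\tO(\epsilon^{-3/2})$. Smoothness in the data lowers this to $\tO(\epsilon^{-1})$ and improves the attainable accuracy from $\tO(N^{-1})$ to $\tO(N^{-2})$ (Theorem \ref{T1}). For analytic models, $T$ steps give residual $\tO(T^{-2}+N^{-2})$, uniformly over datasets (Theorem \ref{T2}).
\item Optimality: We give a counterexample to the theorems of \cite{Yuan}, and lower bounds on the attainable accuracy and on the number of observations that must be read (Theorem \ref{T3}).
\end{itemize}

\section{Generalized sparse additive model}

\subsection{Problem Formulation}

The model is $Y=g(\sum_{j=1}^p f_j(X_j))+\text{noise}$. Each $f_j$ is expanded in $d$ basis functions, so an observation is a pair $z=(\Psi,y)$ in a set $\cZ\subset\R^{pd+1}$. The coefficient vector $\alpha=(\alpha_1,\dots,\alpha_p)$ has unit norm. The MLP parameter $\theta$ lies in a closed convex set $\Theta\subseteq\R^q$, possibly $\R^q$ itself. Write $w=(\alpha,\theta)$, let $W$ be the set of feasible $w$, and put $D=pd+q$. For a loss $\ell\ge0$, define
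\[
h(z;w)=\ell(y,g(\Psi^T\alpha;\theta)),\qquad \Omega(\alpha)=\sum_{j=1}^p\|\alpha_j\|.
\]
Let $\cL_S(w)$ be the average of $h(z;w)$ over a list $S$ of observations. Unmarked gradients are taken in $w$.

The data are an arbitrary list of $N=2n\ge4$ points of $\cZ$, to be divided into a training half and a validation half with losses $\cL^{tr}$ and $\cL^{val}$. We take $n=2^\kappa$ for convenience. The inner problem minimizes $\Phi=\cL^{tr}+\lambda\Omega$ over $\alpha$, and the outer problem minimizes $\cL^{val}$ over $\theta$. Set
\begin{align*}
V(w)&=\big(\nabla_\alpha\cL^{tr}(w),\nabla_\theta\cL^{val}(w)\big),\\
\cN(w)&=\big(\lambda\,\partial\Omega(\alpha)+\R\alpha\big)\times N_\Theta(\theta),
\end{align*}
where $N_\Theta$ is the normal cone. The \emph{joint residual} is
\[
R(w)=\dist^2\big(0,V(w)+\cN(w)\big).
\]
It is the sum of the quantities in \cite[Theorems 1 and 2]{Yuan}, taken at the same point and over all groups, with the constraints and the kinks of $\Omega$ accounted for. As in those theorems, the outer gradient is a partial gradient.

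\subsection{Regularity of the loss}

\begin{assumption}\label{A}
There are a kernel $K$ on $\cZ$ with $K(z,z)\le1$ and reproducing kernel Hilbert space $\cH$, constants $B,b\ge0$, and a decomposition $\nabla h=F_1+F_2$ with the following property. For all unit vectors $u$ and all $w,w'$ in the convex hull of $W$,
\begin{align*}
\|\langle u,F_1(\cdot;w)\rangle\|_\cH&\le B,\\
\|\langle u,F_1(\cdot;w)-F_1(\cdot;w')\rangle\|_\cH&\le B\|w-w'\|.
\end{align*}
The same bounds hold for $F_2$ with the supremum norm and with $b$ in place of $B$.
\end{assumption}

Put $L=B+b>0$. Since $\|\cdot\|_\infty\le\|\cdot\|_\cH$, every $\nabla h(z;\cdot)$ is $L$-Lipschitz.

\begin{remark}
With $K=0$ and $B=0$, Assumption \ref{A} says that the sample losses have bounded and Lipschitz gradients. This is the regularity assumed in \cite{Yuan}.
\end{remark}

\begin{remark}\label{entire}
Let $\|\Psi\|\le1$, $|y|\le1$, let $\Theta$ be bounded, and let $\ell$ and $g$ be entire. Examples are least squares or the C-loss with GELU, erf or sine activations. Then Assumption \ref{A} holds with $b=0$ and with $B$ independent of $p$ and $d$.

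To see this, take $K(z,z')=2/(4-\langle z,z'\rangle)=\frac12\sum_{k\ge0}4^{-k}\langle z,z'\rangle^k$, a kernel of the type used in \cite{SSS}. A product of $k$ linear forms of norm at most one has $\cH$-norm at most $\sqrt2\,2^k$. Expand $h=\sum_{i,j}c_{ij}(\theta)y^i(\Psi^T\alpha)^j$. By Cauchy's estimates, $c_{ij}$ and its first two derivatives are at most $C4^{-i-j}$ on $\Theta$, where $C$ depends only on $\ell,g,\Theta$. A first or second derivative of the $(i,j)$ term along unit directions in $w$ is a sum of at most $(j+1)^2$ products of $i+j$ such linear forms, with coefficients of that size. Hence $B=\sqrt2\,C\sum_{i,j}(j+1)^22^{-i-j}$ suffices. This constant can grow rapidly with the radius of $\Theta$.
\end{remark}

Table \ref{tab} compares our guarantees with earlier ones. The black-box lower bounds do not apply to our method, which reads the data and whose cost depends on $D$.

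\begin{table*}[t]
\centering\footnotesize
\caption{Cost of reaching squared residual $\epsilon$, without logarithms and regularity constants. In the last row $D$ is fixed.}\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{llllll}\hline
Method&Objectives&Regularity&Sample gradients&Preprocessing of data&Range of $\epsilon$\\\hline
GSAMUL \cite{Yuan}&two&smooth&$\epsilon^{-2}$ steps (claimed)&--&see Theorem \ref{T3}(a)\\
Gradient descent \cite{PZX}&one&smooth&$N\epsilon^{-1}$&--&all\\
SPIDER, PAGE \cite{SPIDER,PAGE}&one&smooth&$\min\{\epsilon^{-3/2},N+\sqrt N\epsilon^{-1}\}$&--&all\\
Theorem \ref{T1}, $B=0$&two&smooth&$D\epsilon^{-3/2}$&--&$\epsilon\gtrsim D/N$\\
Theorem \ref{T1}, $b=0$&two&e.g.\ entire&$\sqrt D\,\epsilon^{-1}$&$D\epsilon^{-1}$ kernel values&$\epsilon\gtrsim D/N^2$\\
Theorem \ref{T2}&two&real-analytic&$\epsilon^{-1/2}$&$\min\{N,\epsilon^{-1}\}$ operations&$\epsilon\gtrsim 1/N^2$\\\hline
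\end{tabular}
\end{table*}

\section{Optimization algorithm}

Fix an accuracy $\epsilon$, a failure probability $\beta\in(0,1/2]$, a starting point $w^{(0)}\in W$, and a finite bound $\Delta\ge\sup_z h(z;w^{(0)})+\lambda\Omega(\alpha^{(0)})$. With a sufficiently large absolute constant $C_0$, put
\[
\zeta=\frac{\sqrt\epsilon}{15},\qquad
\Lambda=C_0\sqrt D\,\log^2\frac{N(2+\Delta/L)}{\beta}.
\]
We require
\begin{equation}\label{range}
\epsilon\ge225\,\Lambda^2\big(B/n+b/\sqrt n\big)^2 .
\end{equation}
Let $r$ be the least nonnegative integer for which
\begin{equation}\label{defr}
a:=B2^{-r}+b2^{-r/2}\le\zeta/\Lambda .
\end{equation}
By \eqref{range}, $r\le\kappa$. Consequently
\begin{equation}\label{chain}
\zeta\ge a\ge L2^{-r}\ge 2L/N .
\end{equation}

\subsection{Step 1: Splitting the data via balanced halving}

A list $S$ of $2^k$ points is halved as follows. Cut it into blocks of length
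\[
l_k=\min\{2^k,\max\{2,4^r/2^k\}\},
\]
and pair consecutive points. In each block, start from $s=0\in\cH$ and visit the pairs $(z,z')$ in order. Put
\[
\xi=\frac{K(z,\cdot)-K(z',\cdot)}{\sqrt5},\qquad c=2\log\frac{8N}{\beta}.
\]
Draw $\sigma\in\{\pm1\}$ with mean $-\langle s,\xi\rangle/c$, clipped to $[-1,1]$, and replace $s$ by $s+\sigma\xi$. Keep $z$ if $\sigma=1$ and $z'$ otherwise. The kept points form the half $S'$. A block of length two needs only a fair coin and no access to the data.

Halve the whole dataset once. The kept half is the training set $S^{tr}_\kappa$, and the rest is the validation set $S^{val}_\kappa$. Halve each repeatedly to obtain nested lists $S^{tr}_k$ and $S^{val}_k$ of size $2^k$, for $0\le k\le\kappa$. Define
\[
V_k=\big(\nabla_\alpha\cL_{S_k^{tr}},\nabla_\theta\cL_{S_k^{val}}\big),\qquad\text{so that } V_\kappa=V .
\]

\subsection{Step 2: Estimating $\hat\alpha$ and $\hat\theta$ via stored corrections}

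For $1\le k\le r$ we store an anchor $\bar w_k$ and the correction $(V_k-V_{k-1})(\bar w_k)$, which costs $2^{k+1}$ sample gradients. The anchor is moved to the current iterate whenever their distance exceeds $2^{k-r}$. The update is
\begin{align}
v_t&=V_0(w^{(t)})+\sum_{k=1}^r(V_k-V_{k-1})(\bar w_k),\label{est}\\
w^{(t+1)}&\in\argmin_{w\in W}\ \langle v_t,w\rangle+\lambda\Omega(\alpha)+L\|w-w^{(t)}\|^2.\label{prox}
\end{align}

Problem \eqref{prox} has a closed form. Let $(\tilde\alpha,\tilde\theta)=w^{(t)}-v_t/(2L)$. Then $\theta^{(t+1)}$ is the projection of $\tilde\theta$ on $\Theta$. Each group of $\alpha^{(t+1)}$ is aligned with $\tilde\alpha_j$, and the group norms maximize $\sum_j(\|\tilde\alpha_j\|-\lambda/(2L))\|\alpha_j\|$ on the sphere. If some $\|\tilde\alpha_j\|$ exceeds $\lambda/(2L)$, we therefore apply group soft-thresholding at that level and normalize. Otherwise we put all the mass on one group with largest $\|\tilde\alpha_j\|$. In both cases $\tilde\alpha\in\frac{\lambda}{2L}\partial\Omega(\alpha^{(t+1)})+\R\alpha^{(t+1)}$, so
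\begin{equation}\label{incl}
-v_t-2L(w^{(t+1)}-w^{(t)})\in\cN(w^{(t+1)}).
\end{equation}
Algorithm \ref{alg} lists the procedure. The variable selection step of \cite{Yuan} can be applied to its output.

\begin{algorithm}[t]
\caption{GSAMUL with balanced splitting}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} data, $K,B,b,\lambda,\Delta,\epsilon,\beta,w^{(0)}$.
\STATE \textbf{Initialization:} run Step 1, set all $\bar w_k=w^{(0)}$, and compute the corrections.
\FOR{$t=0,1,2,\dots$}
\STATE 1. For each $1\le k\le r$ with $\|w^{(t)}-\bar w_k\|>2^{k-r}$, set $\bar w_k=w^{(t)}$ and recompute its correction.
\STATE 2. Compute $w^{(t+1)}$ by \eqref{est} and \eqref{prox}.
\STATE 3. If $\delta_t:=\|w^{(t+1)}-w^{(t)}\|\le4\zeta/L$, stop.
\ENDFOR
\STATE \textbf{Output:} the split and $\hat w=w^{(t+1)}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

Let $P$ be the sum of $\delta_t$ over all steps except the last. Theorem \ref{T1} bounds the cost in terms of this path length. Theorem \ref{T2} rests on the fact that $P$ is polylogarithmic for analytic models.

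\begin{theorem}\label{T1}
Let Assumption \ref{A} and \eqref{range} hold. For every dataset, with probability at least $1-\beta$, Algorithm \ref{alg} stops and $R(\hat w)\le\epsilon$. On the same event, every step before the last decreases $\Phi$, we have $P\le15\Delta/\sqrt\epsilon$, and the numbers of steps and of sample gradients are
\[
O\big((r+1)2^r(1+P)\big),\quad\text{where }
2^r=O\Big(1+\frac{\Lambda B}{\sqrt\epsilon}+\frac{\Lambda^2b^2}{\epsilon}\Big).
\]
The algorithm reads at most $2\cdot4^r$ observations. Step 1 uses $O(r4^r)$ kernel values and $O(N)$ random signs. In particular, for $\epsilon\le\min\{L,\Delta\}^2$:
\begin{itemize}
\item[(i)] if $K=0$ and $B=0$, the cost is $\tO(Db^2\Delta\epsilon^{-3/2})$ sample gradients;
\item[(ii)] if $b=0$, it is $\tO(\sqrt DB\Delta/\epsilon)$ sample gradients and $\tO(DB^2/\epsilon)$ kernel values.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
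\emph{The signs are sub-Gaussian.} Fix one halving of a list $S$ of size $2^k$, and condition on the earlier halvings. It has $J=2^k/l_k$ blocks and pairs $(z_i,z_i')$, $i\le2^{k-1}$. In $\cH^J\oplus\R^{2^{k-1}}$, let $x_i$ consist of $\xi_i$, placed in the copy of $\cH$ belonging to its block, together with $e_i/\sqrt5$, where $e_i$ is the $i$-th coordinate vector. Then $\|x_i\|\le1$. With $s_i=\sum_{j\le i}\sigma_jx_j$, the inner product used in Step 1 equals $\langle s_{i-1},x_i\rangle$.

Modify the walk by setting $\sigma_i=-\langle s_{i-1},x_i\rangle/c$ whenever clipping would occur. The conditional mean of $\sigma_i$ is then always $-\langle s_{i-1},x_i\rangle/c$. For a fixed vector $f$, put $f'=f-\langle f,x_i\rangle x_i/c$. Hoeffding's lemma gives
\[
\E e^{\langle f,s_i\rangle}\le e^{\langle f,x_i\rangle^2/2}\,\E e^{\langle f',s_{i-1}\rangle}.
\]
Since $\|x_i\|^2\le c$, we have $c\|f'\|^2+\langle f,x_i\rangle^2\le c\|f\|^2$. By induction, $\E e^{\langle f,s_i\rangle}\le e^{c\|f\|^2/2}$ for all $f$. Thus
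\begin{equation}\label{tail}
\Pr\big(|\langle f,s_i\rangle|>\tau\|f\|\big)\le2e^{-\tau^2/(2c)}.
\end{equation}
Taking $f=x_{i+1}$ and $\tau=c$ shows that a given sign is modified with probability at most $\beta/(4N)$. Step 1 draws fewer than $2N$ signs. Hence all modified walks agree with the actual ones, except with probability $\beta/2$.

Let $\varphi=\varphi_1+\varphi_2$ with $\varphi_1\in\cH$ and $\varphi_2$ bounded. Its mean over $S'$ minus its mean over $S$ is $2^{-k}\sum_i\sigma_i(\varphi(z_i)-\varphi(z_i'))$. This is the inner product of the final $s_i$ with
\[
f=2^{-k}\sqrt5\,\big(\varphi_1,\dots,\varphi_1,(\varphi_2(z_i)-\varphi_2(z_i'))_i\big).
\]
The choice of $l_k$ gives $J4^{-k}\le4^{-\min\{k,r\}}$, so
\begin{equation}\label{fnorm}
\|f\|\le\sqrt{10}\big(2^{-\min\{k,r\}}\|\varphi_1\|_\cH+2^{-k/2}\|\varphi_2\|_\infty\big).
\end{equation}

\emph{The halvings are uniformly accurate.} Let $W_0=\{w\in W:\|w-w^{(0)}\|\le N\Delta/L\}$ and $\zeta_0=\zeta/(2\kappa+2)$. For a halving of a list of size $2^k$, put $E=\nabla\cL_{S'}-\nabla\cL_S$. We claim that, with probability at least $1-\beta$, every halving satisfies the following for all $w,w'\in W_0$:
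\begin{equation}\label{big}
\|E(w)\|\le\zeta_0\quad\text{if }k>r,
\end{equation}
and, if $k\le r$ and $\|w-w'\|\le2^{k-r}$,
\begin{equation}\label{small}
\|E(w)-E(w')\|\le\zeta_0 .
\end{equation}

Choose a $1/N$-net in $W_0$ with at most $(1+2N^2\Delta/L)^D$ points, and a $1/2$-net of unit vectors $u$ with at most $5^D$ points. For $k>r$, apply \eqref{fnorm} to $\varphi=\langle u,\nabla h(\cdot;w)\rangle$ at net points. For $k\le r$, apply it to $\varphi=\langle u,\nabla h(\cdot;w)-\nabla h(\cdot;w')\rangle$ at net points within distance $2^{k-r+1}$. In both cases Assumption \ref{A} gives $\|f\|\le2\sqrt{10}\,a$.

Take a union bound in \eqref{tail} over these choices and over the $2\kappa+1$ halvings. Except with probability $\beta/2$, the corresponding vectors $E(w)$ and $E(w)-E(w')$ have norm at most $4\sqrt{10}\,a\tau$, where
\[
\tau=O\Big(\sqrt D\,\log\frac{N(2+\Delta/L)}{\beta}\Big).
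\]
The map $E$ is $2L$-Lipschitz. Moving arbitrary points to the net therefore adds at most $4L/N\le2a$ to the bound. It increases their distance by at most $2/N\le2^{k-r}$. Finally, $(4\sqrt{10}\,\tau+2)a\le\zeta_0$ by \eqref{defr} when $C_0$ is large. This proves the claim, and we work on its event from now on.

\emph{Descent.} Suppose that $w^{(0)},\dots,w^{(t)}\in W_0$. Write $V=V_0+\sum_{k=1}^\kappa(V_k-V_{k-1})$ and compare with \eqref{est}. Each level involves two halvings and contributes an error of at most $2\zeta_0$, by \eqref{small} for $k\le r$ and by \eqref{big} for $k>r$. For the first halving, \eqref{big} gives $\|\nabla\cL^{tr}-\nabla\cL^{val}\|\le2\zeta_0$ on $W_0$. Therefore
\begin{equation}\label{err}
\|v_t-V(w^{(t)})\|\le\zeta,\qquad\|v_t-\nabla\cL^{tr}(w^{(t)})\|\le\zeta .
\end{equation}
Compare $w^{(t+1)}$ with $w^{(t)}$ in \eqref{prox}, and use the $L$-smoothness of $\cL^{tr}$. This yields
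\[
\Phi(w^{(t+1)})\le\Phi(w^{(t)})+\zeta\delta_t-\tfrac L2\delta_t^2 .
\]
If the algorithm does not stop at step $t$, then $\delta_t>4\zeta/L$, so
\begin{equation}\label{desc}
\Phi(w^{(t)})-\Phi(w^{(t+1)})\ge\tfrac L4\delta_t^2\ge\zeta\delta_t .
\end{equation}
Since $\Phi\ge0$, summing gives $\sum_{i\le t}\delta_i\le\Delta/\zeta$. By \eqref{chain}, $w^{(t+1)}\in W_0$, and the induction continues. It follows that $P\le\Delta/\zeta$ and that the algorithm stops after $T\le1+LP/(4\zeta)\le1+2^rP$ steps.

The map $V$ is $\sqrt2L$-Lipschitz. At the last step, \eqref{incl} and \eqref{err} thus give
\[
\sqrt{R(\hat w)}\le\zeta+(2+\sqrt2)L\delta_t\le15\zeta=\sqrt\epsilon .
\]

\emph{Cost.} Successive anchors of level $k$ are more than $2^{k-r}$ apart, so its correction is computed at most $1+2^{r-k}P$ times. The number of sample gradients is at most
\[
2T+\sum_{k=1}^r2^{k+1}(1+2^{r-k}P)=O\big((r+1)2^r(1+P)\big).
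\]
Minimality of $r$ gives $2^r\le\max\{1,4\Lambda B/\zeta,8\Lambda^2b^2/\zeta^2\}$. A halving reads data only if $l_k>2$, which forces $k<2r$. It then uses $O(2^kl_k)=O(4^r)$ kernel values. As the lists are nested, at most $2\cdot4^r$ observations are ever read. Statements (i) and (ii) follow by substitution. $\blacksquare$

\medskip
The next theorem covers least squares, the C-loss and the logistic cross entropy, with MLPs of any depth and sigmoid, tanh, softplus or GELU activations.

\begin{theorem}\label{T2}
Let $\cZ$ and $\Theta$ be compact boxes, and let $h$ be real-analytic near $\cZ\times[-1,1]^{pd}\times\Theta$. There is a constant $C$, depending only on $h,\cZ,\Theta,\lambda$ and the dimensions, with the following property. Put $\Gamma=\log^C(N/\beta)$, and let $\Gamma N^{-2}\le\epsilon\le1$. Run Algorithm \ref{alg} with the kernel \eqref{cheb} and the constants $B,b$ given below. For every dataset, with probability at least $1-\beta$, it returns $\hat w$ with
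\[
R(\hat w)\le\epsilon
\]
after at most $\Gamma\epsilon^{-1/2}$ steps and sample gradients. Apart from $O(N)$ coin tosses and index operations, Step 1 takes at most $\Gamma\min\{N,1/\epsilon\}$ operations.
\end{theorem}

\noindent\textbf{Proof.}
Here $\tO$ hides constants and powers of $\log(N/\beta)$ that do not depend on the dataset.

\emph{Polynomial approximation.} A function that is analytic near a box has tensor Chebyshev coefficients of size $O(e^{-c_1|\nu|})$ for some $c_1>0$, where $\nu$ is the multi-index (see \cite{Trefethen}). The first two derivatives of the $j$-th Chebyshev polynomial are $O(j^4)$. Truncate the expansion of $h$ in $(z,w)$ at degree $m_0=O(\log N)$ in each variable, and call the result $h_1$. For a suitable $m_0$, the value, the gradient and the Hessian of $h-h_1$ have norm at most $N^{-2}$ on the box.

Let $T_\nu$ range over the $M=(m_0+1)^{pd+1}$ retained tensor Chebyshev polynomials on $\cZ$, and set
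\begin{equation}\label{cheb}
K(z,z')=\frac1M\sum_\nu T_\nu(z)T_\nu(z').
\end{equation}
Then $K(z,z)\le1$ and $\|T_\nu\|_\cH\le\sqrt M$. The coefficients of $h$ remain absolutely summable after two differentiations in $w$. So Assumption \ref{A} holds with $F_1=\nabla h_1$, $B=O(\sqrt M)=\tO(1)$ and $b=N^{-2}$.

For large $C$, condition \eqref{range} holds, $N^{-2}\le\min\{\zeta,\zeta^2/L\}$, and $2^r=\tO(\epsilon^{-1/2})$. The state $s$ in Step 1 can be stored as a vector of length $M$, so each point read costs $\tO(1)$ operations per halving. This gives the bound for Step 1. By Theorem \ref{T1}, it remains to prove that $P=\tO(1)$.

\emph{Near-critical values of a polynomial.} Let $Q$ be any polynomial in $w$ of degree at most $m$, where $m\ge2$. For $\mu>0$, put $\Phi_Q=Q+\lambda\Omega$ and
\[
A_\mu=\{w\in W:\dist(0,\nabla Q(w)+\cN(w))\le\mu\}.
\]
We claim that $\Phi_Q(A_\mu)$ is covered by $m^{C_1}$ intervals of length $C_1\mu$, where $C_1$ depends only on $p,d,\Theta$.

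We use two facts from real algebraic geometry. First, a subset of $\R$ defined by a first-order formula with a bounded number of variables and of polynomial atoms, all of degree at most $m$, is a union of $m^{O(1)}$ points and intervals. This follows from effective quantifier elimination \cite[Theorem 14.16]{BPR}. Second, a semialgebraic function of one variable is differentiable outside a finite set.

The map $\cN$ has a closed graph, so $A_\mu$ is compact. For $\phi\in\Phi_Q(A_\mu)$, let $\gamma(\phi)$ be the lexicographically least point of $A_\mu$ at which $\Phi_Q=\phi$. With auxiliary variables for the norms $\|\alpha_j\|$, the graph of $\gamma$ is defined by a formula of the above kind. For each sign pattern in $\{-,0,+\}^D$, so is the set of interior points of the domain at which $\gamma'$ exists and has that pattern. The remaining points of the domain form a finite set, also of this kind. Thus $\Phi_Q(A_\mu)$ is a union of $m^{O(1)}$ points and open intervals $I$, on each of which $\gamma$ is differentiable with monotone coordinates. In particular $\int_I\|\gamma'\|\le D\,\mathrm{diam}\,W$.

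Fix $\phi\in I$, write $\gamma=(\alpha,\theta)$, and let $\omega=(\lambda u+\vartheta\alpha(\phi),\omega_\theta)$ be an element of $\cN(\gamma(\phi))$, with $u\in\partial\Omega(\alpha(\phi))$. Along $\gamma$, the function $\lambda\Omega(\alpha)$ is differentiable, since it equals the identity minus $Q\circ\gamma$. Moreover, $\lambda\Omega(\alpha)-\lambda\langle u,\alpha\rangle$ is minimal at $\phi$, the norm $\|\alpha\|$ is constant, and $\langle\omega_\theta,\theta\rangle$ is maximal at $\phi$. Differentiating $\Phi_Q(\gamma(\phi))=\phi$ therefore gives
\[
1=\langle\nabla Q(\gamma(\phi))+\omega,\gamma'(\phi)\rangle .
\]
The best choice of $\omega$ yields $1\le\mu\|\gamma'(\phi)\|$. Integrating, $|I|\le\mu D\,\mathrm{diam}\,W$, which proves the claim.

\emph{Path length.} Let $Q$ be the training average of $h_1$, of degree at most $m=Dm_0$. Fix $\rho\ge4\zeta/L$, and consider the steps before the last with $\rho<\delta_t\le2\rho$. By \eqref{incl}, \eqref{err} and $\|\nabla Q-\nabla\cL^{tr}\|\le\zeta$,
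\[
\dist\big(0,\nabla Q(w^{(t+1)})+\cN(w^{(t+1)})\big)\le2\zeta+3L\delta_t\le7L\rho .
\]
So these points $w^{(t+1)}$ lie in $A_{7L\rho}$. By \eqref{desc}, their values of $\Phi$ differ pairwise by at least $L\rho^2/4$. Since $|\Phi-\Phi_Q|\le\zeta^2/L\le L\rho^2/16$, their values of $\Phi_Q$ differ pairwise by at least $L\rho^2/8$. By the claim, there are at most $m^{C_1}(1+56C_1/\rho)$ such steps. Their total length is at most $m^{C_1}(2\rho+112C_1)$.

Every step before the last has $4\zeta/L<\delta_t\le\mathrm{diam}\,W$. By \eqref{chain}, $O(\log N)$ dyadic values of $\rho$ cover this range. Hence $P=O(m^{C_1}\log N)=\tO(1)$. $\blacksquare$

\section{Examples and lower bounds}

We now test the guarantees on four explicit instances. The first three use the link $g(u;\theta)=u+\theta$, a linear unit with a trainable bias.

\begin{theorem}\label{T3}
(a) There is an instance with bounded and Lipschitz loss gradients on which \cite[Algorithm 1]{Yuan} keeps the gradients in \cite[Theorems 1 and 2]{Yuan} at absolute values $1$ and $3/4$ forever. This holds for every initialization in $(0,1)^2$ and all step sizes $\eta_t=\nu_t>0$.

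(b) There are a least squares instance, a bounded distribution and $c_2>0$ such that, for all large $N$, independent i.i.d.\ training and validation halves satisfy $\min_W R\ge1/(4N)$ with probability at least $c_2$.

(c) There is a least squares instance with the following property. Every randomized algorithm that reads at most $T\le N/4$ observations and returns an equal split and a point $\hat w$ has $\E R(\hat w)\ge1/(24(T+2))$ on some dataset.

(d) There is a polynomial sample loss $h\ge0$, not of the index form, and for each $N$ a dataset such that every split has $\min_W R\ge1/(3N^2)$.
\end{theorem}

\noindent\textbf{Proof.}
(a) Take $p=d=1$, $\lambda=1/4$ and the Huber loss, whose derivative is the prediction error clipped to $[-1,1]$. Use the training point $(\Psi,y)=(1,4)$ and the validation point $(2,-2)$. Initially
\[
\alpha>0,\qquad\alpha+\theta-4<-2,\qquad2\alpha+\theta+2>2 .
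\]
In this region the three updates of \cite{Yuan}, which involve no projection, give $\bar\alpha^{+}=\alpha+3\eta_t/4$, $\theta^+=\theta-\eta_t$ and $\alpha^+=\bar\alpha^+$. Thus $\alpha$ and $2\alpha+\theta$ increase while $\alpha+\theta$ decreases, and the region is invariant. On it, the validation derivative in $\theta$ is $1$ and the penalized training derivative in $\alpha$ is $-3/4$. The look-ahead point $\bar\alpha^+$ is locally constant in $\theta$, so differentiating through it changes nothing.

(b) Take $p=1$, $d=2$, $\Theta=[-1,1]$, $\ell(y,v)=(y-v)^2/2$ and $y=0$. Let $\Psi=(1+\cos X,\sin3X)/3$, with $X$ uniform on $[0,2\pi]$. Then $\|\Psi\|<1$, $\E\Psi\ne0$ and $\mathrm{Cov}\,\Psi=I/18$. Let $\mu_{tr},\mu_{val}$ be the sample means, let $\Sigma_{tr}$ be the training second moment, and put $G=\Sigma_{tr}-\mu_{tr}\mu_{val}^T$. Then
\[
e:=\nabla_\theta\cL^{val}=\theta+\mu_{val}^T\alpha,\qquad\nabla_\alpha\cL^{tr}=G\alpha+e\mu_{tr}.
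\]
The minimizing $\theta$ is interior, so the normal cone does not reduce $|e|$. Let $U$ be the rotation by a right angle. Since $\partial\Omega(\alpha)=\{\alpha\}$,
\[
R=e^2+\langle U\alpha,G\alpha+e\mu_{tr}\rangle^2\ge\tfrac12\langle U\alpha,G\alpha\rangle^2 .
\]
The monomials of degree at most two in $\Psi$ are linearly independent functions of $X$. So $(\Sigma_{tr},\mu_{tr},\mu_{val})$ satisfies a nondegenerate central limit theorem. Because $\E\Psi\ne0$, the differential of the map to $G$ is onto $\R^{2\times2}$. Hence $\sqrt n(G-I/18)$ has a Gaussian limit with full support. With probability bounded away from zero, it lies within $1/2$ of $U$ in operator norm. Then $\langle U\alpha,G\alpha\rangle\ge1/(2\sqrt n)$ for every unit $\alpha$, and $R\ge1/(8n)$.

(c) Use the same loss with $\Psi=0$, $y\in\{0,1\}$ and $\Theta=[-1,2]$. Then $R\ge(\theta-\bar y_{val})^2$. Draw $\pi$ uniformly from $[0,1]$, and draw the labels independently from Bernoulli$(\pi)$. We may assume that exactly $T$ labels are read. Condition on these labels and on the algorithm's randomness. At least half of the validation labels are unread, so the conditional variance of $\bar y_{val}$ is at least a quarter of the posterior variance of $\pi$. The latter has mean $1/(6(T+2))$. The bound holds on average over datasets, and hence for one of them.

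(d) Take $p=1$, $d=2$, $\Theta=[-2,2]^2$, $z\in[0,1]$ and
\[
h(z;w)=\tfrac12\|\theta-\alpha\|^2+z\langle\theta,U\alpha\rangle+3 .
\]
Let one observation be $1$ and the rest $0$. Every split into nonempty sets has $|\bar z_{tr}-\bar z_{val}|\ge1/N$. Put $e=\nabla_\theta\cL^{val}=\theta-\alpha+\bar z_{val}U\alpha$. As in (b), the normal cone does not reduce $\|e\|$. The tangential training derivative is
\[
e':=\langle U\alpha,\nabla_\alpha\cL^{tr}\rangle=\bar z_{val}-\bar z_{tr}-\langle e,U\alpha+\bar z_{tr}\alpha\rangle .
\]
Therefore $1/N\le|e'|+\sqrt2\|e\|\le\sqrt{3R}$. $\blacksquare$

\begin{remark}
Theorem \ref{T2} applies to the instance in (b). There the balanced split reaches $\tO(N^{-2})$, while with constant probability no optimizer can pass order $N^{-1}$ on a random split. Since $R$ is bounded, Theorem \ref{T2} with $\beta=\epsilon/2$ and a cap on the number of steps gives $\E R(\hat w)=O(\epsilon)$. By (c), its work $\tO(\min\{N,1/\epsilon\})$ is thus optimal up to logarithms. The proofs of Theorems \ref{T1} and \ref{T2} do not use the index form of $h$, and (d) shows that $N^{-2}$ is the right accuracy limit for the class they cover. We do not know whether (d) holds with a loss of index form.
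\end{remark}

\section{Conclusions}

The accuracy of the training/validation scheme for GSAMUL is limited by how the data are split. For analytic models, balanced splitting replaces the claimed rate $O(T^{-1/2})$ by a proved rate $\tO(T^{-2}+N^{-2})$ for both stationarity conditions together, and the total work is nearly optimal. The power of the logarithm in this rate grows quickly with the dimension, so Theorem \ref{T1} is the more informative bound for large models. Whether the rate $T^{-2}$ can be reached with polynomial dependence on the dimension remains open.

\end{document}
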